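\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\He}{\mathrm{He}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\par\noindent}
\newcommand{\epf}{\hfill$\square$\medskip}
\title{Zero-inflated generalized extreme value regression with many Gaussian covariates: a low-degree and statistical query barrier at every positive shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-inflated generalized extreme value (GEV) regression model describes a rare binary response when some subjects are immune. Diop, Deme and Diop studied its identifiability when a continuous covariate enters only the immunity equation, and left high-dimensional inference open. We consider $p$ independent Gaussian covariates that may enter both equations, with bounded parameters and $s$-sparse slopes. Exhaustive search estimates the direction of the infection slope from $n\gg s\log p$ observations. We construct, for every shape $\tau>0$ and every slope length, a model whose response is uncorrelated with all polynomials of degree at most three in the covariates. Low-degree tests and statistical query estimators then need about $\min(s^4,p^2)$ observations. For $\tau\le0$ the corresponding bound is $\min(s^2,p)$. One polynomial-time estimator attains both bounds up to logarithmic factors, uniformly in the parameters. It needs only $s\log^2p$ observations when the coefficient of the excluded covariate is bounded away from zero. The construction rests on a dichotomy for smooth links: under logistic zero-inflation, the largest information exponent is two if the link is log-concave, and at least four otherwise.
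\end{abstract}

\section{Introduction}

In a zero-inflated binary regression, the probability of infection is the product of a probability of being susceptible and a probability of infection among the susceptibles. \citet{ddd11} took both factors to be logistic. To accommodate rare events, \citet{ddd21} replaced the second by the GEV response curve of \citet{wd10}, which has an unknown shape $\tau$. Their theorem on identifiability assumes that a continuous covariate $V$ enters the susceptibility equation only, with a coefficient $\theta_V\ne0$ (their condition C3). They end by asking about inference with many more covariates than observations. For the logistic link, \citet{nd25} have since proposed penalized likelihood estimators, and \citet{tey26} have proved identifiability up to exchange of the two factors without an excluded covariate.

In high dimension, one must also ask how many observations an estimator needs if it is to be computed in polynomial time. For a binary response driven by one linear combination of Gaussian covariates, the relevant quantity is the order $k$ of the first nonzero Hermite coefficient of the response curve. This is the information exponent of \citet{bgj21}, and for binary data it equals the generative exponent of \citet{dplb24}. The latter authors proved low-degree and statistical query lower bounds of order $p^{k/2}$ and gave a matching algorithm for $k\ge2$. \citet{chen25} obtained the order $s^k$ for very sparse directions, and \citet{dlb25} treated a fixed model with several indices. These results take the exponent as an input. Monotone response curves have exponent one. A binary example with exponent four appears in \citet{mm19}, and \citet{dplb24} construct links of any exponent, but these links are designed for the purpose.

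Our aim is to show that exponent four occurs inside the model of \citet{ddd21}, for every positive shape, and that this is its worst case. With Gaussian covariates and bounded $s$-sparse slopes, we obtain the following sample sizes for estimating the direction of the infection slope, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\hline
Parameters & Polynomial time suffices at & Lower bound holds for\\
\hline
$\theta_V$ bounded away from $0$ & $n_1=s$ & all estimators\\
$\tau\le0$ & $n_2=\min(s^2,p)$ & low degree, statistical queries\\
$\tau>0$ allowed & $n_4=\min(s^4,p^2)$ & low degree, statistical queries\\
\hline
\end{tabular}
\end{center}
The low-degree bounds concern the easier task of detecting an effect of the covariates. In all three rows, exhaustive search succeeds with $n\gg s\log p$. The last two lower bounds remain true for $\theta_V=1/p$, so the qualitative condition C3 does not remove them.

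The main new results are Theorems \ref{th1} and \ref{th2}. The first shows that every smooth link which is not log-concave reaches exponent at least four after logistic zero-inflation. The second finds the exact largest exponent of the GEV model, for each shape and each slope length. The passage from exponents to lower bounds follows the works above. The upper bound needs a further argument, because the model has two indices, an unknown shape, and slopes that may be arbitrarily close to parallel.

Section \ref{sec:model} presents the model and the estimator. Section \ref{sec:moments} contains the construction, and Section \ref{sec:lower} the lower bounds. We prove consistency in Section \ref{sec:upper} and close with a discussion in Section \ref{sec:disc}.

\section{Model}\label{sec:model}

\subsection{The model set-up}

We observe $n$ independent copies of $(Y,\X,V)$, where $Y$ is binary and $(\X,V)$ is standard Gaussian in $\R^p\times\R$. With $\Lambda(t)=1/(1+e^{-t})$, the model is
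\begin{equation}\label{model}
h(x,v):=\mathbb P(Y=1\mid \X=x,V=v)=F_\tau(\beta_0+\beta^\top x)\,\Lambda(\theta_0+\theta^\top x+\theta_Vv).
\end{equation}
The second factor is the probability of being susceptible. The first is given by
\begin{equation}\label{gev}
F_\tau(\eta)=1-e^{-z},\qquad z=(1-\tau\eta)^{-1/\tau}\quad\text{if }1-\tau\eta>0,
\end{equation}
with $z=e^\eta$ for $\tau=0$. If $1-\tau\eta\le0$, then $F_\tau(\eta)$ is $1$ for $\tau>0$ and $0$ for $\tau<0$.

Fix $B>1$ and let $1\le s\le p$. Let $\Psi_4$ be the set of parameters such that $\beta$ and $\theta$ each have at most $s$ nonzero entries and
\begin{equation}\label{bounds}
|\tau|,\ |\beta_0|,\ |\theta_0|,\ |\theta_V|,\ \|\theta\|\le B,\qquad 1/B\le\|\beta\|\le B.
\end{equation}
Let $\Psi_2$ be the subset where $\tau\le0$, and $\Psi_1$ the subset where $|\theta_V|\ge1/B$. We wish to estimate $h$ and the direction $u=\beta/\|\beta\|$, which gives the relative effects of the covariates among the susceptibles.

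Throughout, $T$ is standard normal with density $\varphi$, and $\He_j$ is the $j$th monic Hermite polynomial. Matrix norms are operator norms, and $C$ denotes positive constants that do not depend on $n$, $p$ or $s$.

\subsection{The proposed estimation procedure}\label{sec:proc}

For a unit vector $w$ and $j\ge1$, put
\[
g_0=\E[Y\X],\qquad g_V=\E[YV\X],\qquad
g_j(w)=\E\big[Y\{\He_j(w^\top\X)\X-j\He_{j-1}(w^\top\X)w\}\big].
\]
The \emph{thresholded estimate} of such a vector takes, in each coordinate, the median of $\lceil32\log p\rceil$ means over disjoint groups of equal size. It then keeps the $\min(2s,p)$ coordinates of largest absolute value. Define also
\begin{gather*}
M_2(x)=xx^\top-I_p,\qquad M_3(x)=(\|x\|^2-p-2)x,\\
M_4(x)=(\|x\|^2-p-4)xx^\top-(\|x\|^2-p-2)I_p.
\end{gather*}
Split the sample into four parts of size $N=\lfloor n/4\rfloor$, one for each step below. The coordinate vectors are $e_1,\dots,e_p$, and a zero vector is normalized to $e_1$.
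\begin{description}
\item[Step 1] List the normalized thresholded estimates of $g_0$, $g_V$ and $g_j(e_i)$, for $j\le3$ and $i\le p$. Add the normalized sample mean of $YM_3(\X)$. For $m=2,4$, add a unit eigenvector of the sample mean of $YM_m(\X)$ whose eigenvalue has the largest absolute value.
\item[Step 2] Add the normalized thresholded estimate of $g_1(w_0)$, where $w_0$ is the listed estimate of the direction of $g_0$.
\item[Step 3] Let $L=\lceil\log p\rceil$ and $\mathcal G=\{i/L:i\in\mathbb Z,\ |i|\le L^2\}$. For each listed $w$ and each $1\le j\le L$, compute thresholded estimates of $g_0$ and $g_j(w)$. Form all parameters whose two slopes are combinations of these two vectors with coefficients in $\mathcal G$, and whose four scalar components lie in $\mathcal G$. Keep those that satisfy (\ref{bounds}) with $2B$ in place of $B$.
\item[Step 4] Select a candidate minimizing the sum of squared residuals. Return its regression function $\widehat h$ and its direction $\widehat u$.
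\end{description}
The procedure uses only $s$ and $B$, and takes polynomial time in $n$ and $p$.

\section{Vanishing moments}\label{sec:moments}

The construction applies to any link $F$ that satisfies the following conditions.
\begin{description}
\item[L1] $F$ is a continuous distribution function and is twice continuously differentiable on $\{F>0\}$.
\item[L2] The density $f=F'$ is positive on the interval $I=\{0<F<1\}$.
\end{description}
They hold for every $F_\tau$ and for the logistic, normal, Cauchy and Student links.

We take $\theta_V=0$ and parallel slopes. For $b>0$ and real $a,c,d$, let
\begin{equation}\label{hard}
\beta_0=a,\qquad\beta=bu,\qquad\theta_0=c-da,\qquad\theta=-d\beta.
\end{equation}
Then $h(x,v)=H(a+bu^\top x)$, where $H(\eta)=F(\eta)\Lambda(c-d\eta)$. When $d>0$, the covariates that raise the risk of a susceptible subject also raise the chance of being immune. For fixed $b$, the function $\Phi(a,c,d)=\E H(a+bT)$ is smooth, and
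\[
b^j\,\partial_a^j\Phi=\E[\He_j(T)H(a+bT)].
\]
The \emph{exponent} $k(a,b,c,d)$ is the least $j\ge1$ for which this quantity is nonzero. Thus $Y$ is uncorrelated with every polynomial in $\X$ of degree less than the exponent.

We shall bound the exponent from above by the classical count of sign changes \citep{karlin68}. The function $H$ is continuous and nonconstant. If $H-\Phi$ changes sign at most $j$ times, a nonzero polynomial $P$ of degree at most $j$ has the same sign pattern, so that $\E[P(T)\{H(a+bT)-\Phi\}]>0$. The exponent is then at most $j$. To count zeros we use the identity
\begin{equation}\label{Q}
H(\eta)-y=\Lambda(c-d\eta)Q_y(\eta),\qquad Q_y(\eta)=F(\eta)-y-ye^{d\eta-c}.
\end{equation}

For the opposite bound, let $d>0$ and put $m(a,c,d)=b\Phi_a/\Phi$, where subscripts denote derivatives. This is the mean of the law with density proportional to $H(a+bt)\varphi(t)$. Its derivative in $c$ is the covariance, under that law, of $t$ and the increasing function $1-\Lambda(c-da-dbt)$. Hence $m_c>0$. The equation $\Phi_a=0$ therefore has at most one root $c=c^*(a,d)$, and $\Phi_{ac}>0$ at that root. By the implicit function theorem, $c^*$ is smooth on the open set where it exists, and
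\begin{equation}\label{q}
c^*_a=-q/\Phi_{ac},\qquad\text{where}\quad q(a,d)=\Phi_{aa}(a,c^*(a,d),d).
\end{equation}

\begin{lemma}\label{rect}
Suppose that $c^*$ exists on a rectangle $[a_1,a_2]\times[d_0,d_1]$ with $d_0>0$. Suppose that $q<0$ on the sides $a=a_1$, $a=a_2$ and $d=d_1$, and that $q>0$ somewhere on the side $d=d_0$. Then $k(a,b,c^*(a,d),d)\ge4$ at some point of the rectangle.
\end{lemma}

\pf{Lemma \ref{rect}}
Choose a point of the compact set $\{q\ge0\}$ at which $d$ is largest. It satisfies $a_1<a<a_2$ and $d<d_1$. We have $q(\cdot,d)\le0$ on $[a_1,a_2]$, since a positive value would persist for a larger $d$. Hence $q=q_a=0$ at the chosen point. By (\ref{q}), $c_a^*=0$ there, so $0=q_a=\Phi_{aaa}+\Phi_{aac}c^*_a=\Phi_{aaa}$. Thus $\Phi_a=\Phi_{aa}=\Phi_{aaa}=0$.
\epf

\begin{theorem}[General link]\label{th1}
Assume \textbf{L1}--\textbf{L2}.
\begin{enumerate}
\item[(i)] If $F$ is log-concave, the exponent is at most two, and for every $b>0$ the value two is attained.
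\item[(ii)] If $F$ is not log-concave, then for every sufficiently small $b>0$ there are $a$, $c$ and $d>0$ with exponent at least four.
\end{enumerate}
\end{theorem}

\pf{Theorem \ref{th1}}
(i) The product $H$ is log-concave, so $\{H>\Phi\}$ is an interval and the exponent is at most two. Now choose $a$ with $F(a)>0$ and put $c=da$. The first coefficient is $\E[TF(a+bT)\Lambda(-dbT)]$. It is positive at $d=0$ and has a negative limit as $d\to\infty$, so it vanishes for some $d$.

(ii) On $I$ put $r=f/F$ and $J=f'/f$, so that $r'=r(J-r)$. Since $F$ is not log-concave, $r'>0$ somewhere in $I$. Let $a_2$ be the right end of a component of $\{r'>0\}$. It belongs to $I$, because $r$ tends to zero at a finite upper end of $I$ and is integrable near an infinite one. Hence $J(a_2)=r(a_2)=:r_2$.

The function $\psi=f-r_2F$ is negative on that component and zero at $a_2$. Its derivative is $f(J-r_2)$. So the component contains a point $a_3$ with $J(a_3)>r_2$. If $J>r_2$ held everywhere in $I$ to the left of $a_3$, then $\psi$ would increase there. Its lower limit at the lower end of $I$ is nonnegative, which would contradict $\psi(a_3)<0$. There is therefore a largest $a_1<a_3$ in $I$ with $J(a_1)=r_2$, and $\psi$ increases on $[a_1,a_3]$. We have shown that
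\[
r\le r_2\ \text{ on }[a_1,a_2],\qquad J(a_1)=J(a_2)=r_2<J(a_3).
\]
We can thus choose $d_0$ and $d_1$ so that
\begin{equation}\label{box}
\max\Big\{\max_{[a_1,a_2]}r,\ J(a_1),\ J(a_2)\Big\}<d_0<\max_{[a_1,a_2]}J<d_1.
\end{equation}

We claim that any rectangle satisfying (\ref{box}), with $[a_1,a_2]\subset I$, meets the assumptions of Lemma \ref{rect} for small $b$. On the rectangle, $H'(a)=H(a)[r(a)-d\{1-\Lambda(c-da)\}]$ changes sign at a unique value $c=c^0(a,d)$. This value is continuous in $(a,d)$ and is given by
\begin{equation}\label{immune}
1-\Lambda(c^0-da)=r(a)/d.
\end{equation}
For $c=c^0$ and $y=H(a)$, we have $Q_y(a)=Q_y'(a)=0$ in (\ref{Q}). Hence
\begin{equation}\label{second}
H''(a)=\Lambda(c^0-da)\,Q_y''(a)=\Lambda(c^0-da)f(a)\{J(a)-d\}.
\end{equation}
The function $H$ is bounded, and twice continuously differentiable on $I$. So, as $b\to0$, $\Phi_a\to H'$ and $\Phi_{aa}\to H''$ uniformly for $(a,c,d)$ in compact subsets of $I\times\R^2$. It follows that $c^*$ exists on the rectangle for small $b$ and tends uniformly to $c^0$, and that $q$ tends uniformly to (\ref{second}). By (\ref{box}), this limit has the strict signs required in Lemma \ref{rect}.
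\epf

For the GEV link the restriction to small $b$ can be removed, and the value four is exact.

\begin{theorem}[GEV link]\label{th2}
Let $F=F_\tau$. For every $b>0$,
\[
\max_{a,c,d}k(a,b,c,d)=\begin{cases}2&\text{if }\tau\le0,\\4&\text{if }\tau>0.\end{cases}
\]
For $\tau>0$, parameters with exponent four can be chosen so that, as $b\to0$,
\begin{equation}\label{limit}
F_\tau(a)\to1-e^{-\tau},\qquad1-\Lambda(c-da)\to\frac{\tau}{e^\tau-1},\qquad d\to\tau^\tau.
\end{equation}
\end{theorem}

\pf{Theorem \ref{th2}}
On $I$, the variable $z$ of (\ref{gev}) increases from $0$ to $\infty$, and
\[
f=z^{1+\tau}e^{-z},\qquad r=z^\tau\frac{z}{e^z-1},\qquad J=z^\tau(1+\tau-z).
\]
If $\tau\le0$, then $r$ decreases, so $F$ is log-concave and Theorem \ref{th1}(i) applies. Let $\tau>0$ from now on. Then $I=(-\infty,1/\tau)$ and $F$ is smooth on $\R$. Since $dJ/dz=(1+\tau)z^{\tau-1}(\tau-z)$, the function $J$ increases strictly to its maximum $\tau^\tau$ at $z=\tau$ and then decreases strictly.

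\emph{The exponent is at most four.} If $d\le0$, then $H$ is monotone and the exponent is one. Let $d>0$ and $y=\Phi$. The zeros of $Q'_y$ lie in $I$ and solve $\log f(\eta)-d\eta=\log(yd)-c$. The equation $J=d$ has at most two solutions. By Rolle's theorem, $Q_y'$ has at most three zeros and $Q_y$ at most four. So the exponent is at most four.

\emph{The limit (\ref{limit}).} At $z=\tau$ we have $F=1-e^{-\tau}$ and $r/J=\tau/(e^\tau-1)<1$. There are thus arbitrarily small rectangles satisfying (\ref{box}) around this value of $a$ and $d=\tau^\tau$. The claim in the previous proof and (\ref{immune}) give (\ref{limit}).

It remains to build a rectangle for an arbitrary fixed $b$.

\emph{Existence of $c^*$.} Extend $r$ by zero on $[1/\tau,\infty)$. It is bounded and tends to zero at $\pm\infty$. Consequently
\begin{equation}\label{slow}
F(a+bt)/F(a)\le e^{C|t|},\qquad F(a+bt)/F(a)\to1\quad\text{as }|a|\to\infty.
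\end{equation}
By dominated convergence, the positive continuous function $\bar r(a)=\E f(a+bT)/\E F(a+bT)$ tends to zero at $\pm\infty$. Let $d_*$ be its maximum. As $c\to+\infty$, $m$ tends to $b\bar r(a)>0$. As $c\to-\infty$, the normalized logistic factor becomes the exponential tilt $e^{-dbt}$, and
\begin{equation}\label{tilt}
m(a,c,d)\downarrow b\{\bar r(a-db^2)-d\}.
\end{equation}
Hence $c^*(a,d)$ exists for all $a$ and all $d>d_*$.

\emph{The lower side.} Choose $a'<a''$ with $\bar r(a'-d_*b^2)<d_*=\bar r(a''-d_*b^2)$. By (\ref{tilt}) and $m_c>0$, some $c$ satisfies $m(a',c,d_*)<0<m(a'',c,d_*)$. Both inequalities persist for some $d_0>d_*$, so $c^*(a',d_0)>c>c^*(a'',d_0)$. Thus $c_a^*(\cdot,d_0)$ is negative at some point, and there $q>0$ by (\ref{q}).

\emph{The upper side.} Fix $d_1>\max(d_0,\tau^\tau)$ and take $d=d_1$, $c=c^*$. Now $J=d$ has no solution, so $H-\Phi$ has at most two zeros. Since $H$ tends to zero at $\pm\infty$, the set $\{t:H(a+bt)>\Phi\}$ is a bounded interval $(t_1,t_2)$. Therefore, for every $a$,
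\[
0>\E[(T-t_1)(T-t_2)\{H(a+bT)-\Phi\}]=b^2\Phi_{aa}-(t_1+t_2)b\Phi_a=b^2q(a,d_1).
\]

\emph{The two remaining sides.} Consider any sequence with $a\to+\infty$ or $a\to-\infty$, and with $d$ converging in $[d_0,d_1]$. Put $c=c^*(a,d)$ and $\tilde c=c-da$. Then $\tilde c\to+\infty$. Indeed, otherwise (\ref{slow}) shows that along a subsequence the weight $H(a+bt)/H(a)$, which is at most $e^{C|t|}$, converges to a strictly decreasing function of $t$. The mean $m$ would have a negative limit, whereas $m=0$.

In the following expectations, $F$ and $f$ are evaluated at $a+bT$, and $\Lambda$ at $\tilde c-dbT$. The equation $\Phi_a=0$ reads $\E[f\Lambda]=d\,\E[F\Lambda']$. Dividing by $F(a)e^{-\tilde c}$ and using (\ref{slow}), we also find $\E[F\Lambda'']=-\{1+o(1)\}\E[F\Lambda']$. Since $q=\E[f'\Lambda]-2d\,\E[f\Lambda']+d^2\E[F\Lambda'']$, we get
\begin{equation}\label{sides}
\frac{q}{\E[f\Lambda]}\le\int J\,d\nu_a-d+o(1),
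\end{equation}
where $\nu_a$ is the law on $I$ with density proportional to $f(\eta)\Lambda(c-d\eta)\varphi((\eta-a)/b)$. Eventually $\tilde c\ge0$, so the logistic factor lies in $[1/2,1]$ for $\eta\le a$.

If $a\to+\infty$, the Gaussian factor makes $\nu_a$ concentrate at the endpoint $1/\tau$, near which $J<0$. If $a\to-\infty$, the unnormalized mass of $[a-1,a]$ is at least $|a|^{-1-1/\tau}/C$, while that of $[a/2,\infty)$ is at most $\varphi(a/(2b))$. So $\nu_a$ escapes to $-\infty$, where $J\to0$. As $J\le\tau^\tau$, in both cases $\limsup\int J\,d\nu_a\le0$, and (\ref{sides}) is eventually negative.

Hence $q<0$ for all $d\in[d_0,d_1]$ once $|a|$ is large. Lemma \ref{rect} applies to a sufficiently wide rectangle.
\epf

\begin{remark}\normalfont
The limiting event rate in (\ref{limit}) is $1-(1+\tau)e^{-\tau}$. For $\tau=0.7$, the limits are a risk of $50\%$ among the susceptibles, $69\%$ of immunes and $16\%$ of events. The last two figures are comparable to those simulated by \citet{ddd21}. At a point of exponent four, a logistic regression that ignores immunity has all its population slopes equal to zero, even if every quadratic and cubic term in $\X$ is included. Indeed, the constant fit solves its score equations.
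\end{remark}

\section{Lower bounds}\label{sec:lower}

We use two standard classes of procedures. A statistic has \emph{degree at most $D$} if it is a sum of square-integrable terms, each depending on at most $D$ observations. This includes polynomials of degree $D$ in the data \citep{kwb19,bbhls21}. A \emph{statistical query estimator} chooses, adaptively and possibly at random, functions of one observation with values in $[0,1]$. For each it receives the expectation up to an arbitrary error of at most $n^{-1/2}$, the accuracy provided by $n$ observations \citep{fgrvx17}.

Fix $k\in\{2,4\}$, a link satisfying \textbf{L1}--\textbf{L2}, and $(a,b,c,d)$ with exponent at least $k$. Let $P_u$ be the law of one observation with parameters (\ref{hard}) and a given $|\theta_V|\le1/p$. The law of $(Y,V)$ does not depend on $u$. Let $P_0$ give $(Y,V)$ this law and make $\X$ an independent standard Gaussian vector.

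Draw $u$ as follows. Take $s$ disjoint blocks of $\ell=\lfloor p/s\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm s^{-1/2}$ with a uniform sign. All other coordinates are zero. The next proof adapts the correlation method of \citet{dks17} and \citet{dplb24} to this prior.

\begin{theorem}[Lower bounds]\label{th3}
There is a constant $C$, depending only on the link and on $(a,b,c,d)$, such that the following hold for all $n,D\ge1$, with $\delta=CnD^k/n_k$.
\begin{enumerate}
\item[(i)] Every statistic $W$ of degree at most $D$ satisfies
\[
\big(\E_u\E_{P_u^{n}}W-\E_{P_0^{n}}W\big)^2\le(e^\delta-1)\,\mathrm{var}_{P_0^{n}}(W).
\]
\item[(ii)] Suppose $\delta<1$. For every statistical query estimator that makes at most $R$ queries and returns a unit vector $\widehat u$, there are admissible answers under which
\[
\E(\widehat u^\top u)^2\le2/p+2Re^{-D}.
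\]
\end{enumerate}
In the GEV model this applies, for every $b>0$, with $k=4$ for each $\tau>0$ and with $k=2$ for each $\tau\le0$. The parameters belong to $\Psi_k$ when $B$ is large enough, depending only on $\tau$ and $b$.
\end{theorem}

\pf{Theorem \ref{th3}}
Write $h(x,v)=\pi(u^\top x,v)$, $\bar\pi(v)=\E\pi(T,v)$ and $\pi_j(v)=\E[\pi(T,v)\He_j(T)]/\sqrt{j!}$. Let $L_u=dP_u/dP_0$, let $\tilde u$ be an independent copy of $u$, and put $\rho=u^\top\tilde u$. The Hermite expansion gives
\[
K(u,\tilde u):=\E_{P_0}[(L_u-1)(L_{\tilde u}-1)]=\sum_{j\ge1}\lambda_j\rho^j,\qquad
\lambda_j=\E\frac{\pi_j(V)^2}{\bar\pi(V)\{1-\bar\pi(V)\}}.
\]
Since $0\le\pi\le1$, we have $\sum_j\pi_j^2\le\bar\pi(1-\bar\pi)$, so $\sum_j\lambda_j\le1$. For $j<k$ we have $\pi_j(0)=0$, hence $|\pi_j(v)|\le|\theta_Vv|$. Both $\bar\pi(v)$ and $1-\bar\pi(v)$ are at least $e^{-|v|}/C$. Therefore $|K|\le|\rho|^k+C/p^2$.

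The variable $s\rho$ is a sum of $s$ independent centered variables, bounded by one and of variance $1/\ell$. As $s\ell\ge p/2$, Bernstein's inequality gives $\|\rho\|_{L^j}\le C(\sqrt{j/p}+j/s)$ for all $j\ge1$. Since $n_k=\min(s,\sqrt p)^k\le p^2$, we can choose the constant in $\delta$ so that
\begin{equation}\label{K}
e^2\,n\,\|K\|_{L^D}\le\delta.
\end{equation}

(i) Denote the observations by $O_i$. The likelihood ratio of the sample is the sum, over $S\subset\{1,\dots,n\}$, of the terms $\E_u\prod_{i\in S}\{L_u(O_i)-1\}$. Under $P_0^n$ these terms are orthogonal, with squared norms $\E K^{|S|}$. Those with $|S|>D$ are orthogonal to $W$. The result follows from the Cauchy--Schwarz inequality and $\sum_{j=1}^D\binom nj\E K^j\le e^\delta-1$.

(ii) For a query $\phi$, let $A=\{u:\E_{P_u}\phi-\E_{P_0}\phi>n^{-1/2}\}$. If $\mathbb P(A)\ge e^{-D}$, the Cauchy--Schwarz and H\"older inequalities give
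\[
n^{-1}\le\E[K\mid u,\tilde u\in A]\le\mathbb P(A)^{-2/D}\|K\|_{L^D}\le\delta/n
\]
by (\ref{K}), which is impossible. The same holds for deviations of the other sign. So the answer $\E_{P_0}\phi$ is admissible except with probability $2e^{-D}$. Give this answer whenever it is admissible, and fix the internal randomness of the estimator. Except with probability $2Re^{-D}$, it returns the vector $u_0$ obtained when all answers are of this form. That vector does not depend on $u$, so $\E(u_0^\top u)^2\le1/(s\ell)\le2/p$.
\epf

\begin{remark}\normalfont
Take $D=\lceil\log^2p\rceil$ and $n=o(n_k/\log^{2k}p)$. Then no statistic of degree $D$ separates the model from $P_0$, and polynomially many queries yield a vanishing correlation with $u$. Part (i) bears on estimation because a consistent $\widehat u$ gives a consistent test: on fresh observations, the covariance of $Y$ and $H(a+b\widehat u^\top\X)$ is zero under $P_0$ and has a positive limit under $P_u$.

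The difficulty does not come from unbounded covariates. Conditioning $(\X,V)$ on the ball of radius $p$ changes the law of $n\le p^2$ observations by $o(1)$ in total variation. An estimator consistent for that design would thus be consistent for ours. With $\theta_V=1/p$, that design satisfies conditions C1--C3 of \citet{ddd21} for each $p$.
\end{remark}

\section{Consistency}\label{sec:upper}

We now show that no other parameters, with parallel slopes or not, are harder than those constructed above.

\begin{theorem}[Upper bounds]\label{th4}
Fix $B>1$ and $k\in\{1,2,4\}$, and let $p\to\infty$ with any $1\le s\le p$. If $n\ge n_k\log^2p$, the estimator of Section \ref{sec:proc} satisfies
\[
\|\widehat u-u\|+\|\widehat h-h\|_{L^2}\to0
\]
in probability, uniformly over $\Psi_k$. The $L^2$ norm refers to the law of $(\X,V)$. Least squares over a $p^{-1}$-net of $\Psi_4$ of minimal size has the same property over $\Psi_4$ whenever $n/(s\log p)\to\infty$.
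\end{theorem}

We need some notation and two lemmas. Write $\beta=bu$ and $\theta=\theta_\parallel u+\theta_\perp$ with $u^\top\theta_\perp=0$. Put $\sigma=\|\theta_\perp\|$ and $\bar\Lambda(t)=\E\Lambda(t+(\sigma^2+\theta_V^2)^{1/2}T)$. The \emph{reduced parameter} $(\tau,\beta_0,b,\theta_0,\theta_\parallel,\sigma,\theta_V)$ lies in a compact set that does not depend on $p$. We have
\begin{gather*}
\Gamma(x):=\E\big[Ye^{x^\top\X-\|x\|^2/2}\big]=\E h(\X+x,V)=\gamma(u^\top x,\theta_\perp^\top x),\\
\gamma(y_1,y_2)=\int F_\tau(\beta_0+bt)\,\bar\Lambda(\theta_0+\theta_\parallel t+y_2)\,\varphi(t-y_1)\,dt.
\end{gather*}
The function $\gamma$ is real analytic, since $\Lambda$ is bounded and holomorphic on a strip. The numbers
\[
\mu_{ij}=\partial_1^i\partial_2^j\gamma(0,0)=\E[\He_i(T)F_\tau(\beta_0+bT)\bar\Lambda^{(j)}(\theta_0+\theta_\parallel T)]
\]
are continuous in the reduced parameter, and $\mu_{01}>0$. The vector $g_j(w)$ is the $j$th derivative of $t\mapsto\nabla\Gamma(tw)$ at zero. With $\xi=u^\top w$ and $\omega=\theta_\perp^\top w$, this and an integration by parts in $V$ give
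\begin{equation}\label{g}
\begin{gathered}
g_0=\mu_{10}u+\mu_{01}\theta_\perp,\qquad g_V=\theta_V(\mu_{11}u+\mu_{02}\theta_\perp),\\
g_j(w)=\sum_{i=0}^j\binom ji\xi^{j-i}\omega^i\,(\mu_{j-i+1,i}\,u+\mu_{j-i,i+1}\,\theta_\perp).
\end{gathered}
\end{equation}

The first lemma says that one vector correlated with $u$ is enough to reach both slopes.

\begin{lemma}\label{span}
For each $\xi_0>0$ there are $j_0$ and $C$, depending only on $\xi_0$ and $B$, with the following property. If (\ref{bounds}) holds and $w$ is a unit vector with $|u^\top w|\ge\xi_0$, then for some $1\le j\le j_0$ both $\beta$ and $\theta$ are combinations of $g_0$ and $g_j(w)$ with coefficients bounded by $C$.
\end{lemma}

\pf{Lemma \ref{span}}
We have $\nabla\Gamma(tw)=A_1(t)\beta+A_2(t)\theta$, where $A_1=(\partial_1\gamma-\theta_\parallel\partial_2\gamma)/b$ and $A_2=\partial_2\gamma$ are evaluated at $(t\xi,t\omega)$. Put
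\[
G_t(\eta)=\frac1b\,\varphi\Big(\frac{\eta-\beta_0}b-t\xi\Big)\,\bar\Lambda\Big(\theta_0+\theta_\parallel\frac{\eta-\beta_0}b+t\omega\Big).
\]
Since $F_\tau$ is absolutely continuous and $0<\bar\Lambda'\le\bar\Lambda$, we have $A_1(t)=\int fG_t>0$ and $0<A_2(t)\le\int F_\tau G_t$. We show that $A_1/A_2$ is not constant when $\xi\ne0$.

If $\tau\ge0$, let $t\xi\to+\infty$. Splitting the integral at $\beta_0+bt\xi/2$ gives
\[
A_1(t)\le C\{\varphi(t\xi/2)+1-F_\tau(\beta_0+bt\xi/2)\},
\]
which decays faster than any exponential. On the other hand, $\Lambda'(y)\ge e^{-|y|}/4$ gives $A_2(t)\ge e^{-C|t|}/C$. So $A_1/A_2\to0$.

If $\tau<0$, let $t\xi\to-\infty$. Then $(\log G_t)'\to-\infty$ uniformly on $\{F_\tau>0\}=(1/\tau,\infty)$. The law with density proportional to $F_\tau G_t$ thus concentrates at $1/\tau$, where $f/F_\tau\to\infty$. So $A_1/A_2\to\infty$.

By analyticity, $A_1(0)A_2^{(j)}(0)-A_2(0)A_1^{(j)}(0)\ne0$ for some $j\ge1$. Each of these determinants is continuous in the reduced parameter and in $(\xi,\omega)$. By compactness, over $\xi_0\le|\xi|\le1$ and $|\omega|\le B$, there is a $j_0$ such that the largest in absolute value of the first $j_0$ determinants is bounded away from zero. It remains to solve the two equations $g_0=A_1(0)\beta+A_2(0)\theta$ and $g_j(w)=A_1^{(j)}(0)\beta+A_2^{(j)}(0)\theta$.
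\epf

\begin{lemma}\label{dir}
Two parameters with nonzero infection slopes and the same function $h$ on $\R^{p+1}$ have the same direction $u$.
\end{lemma}

\pf{Lemma \ref{dir}}
Mark the second parameter by a tilde and set $v=0$. The two GEV factors differ by a positive real analytic factor, the ratio of the logistic terms.

If one shape is negative, the zero set of $h$ is a half-space. Then both shapes are negative, and the half-space determines $u=\tilde u$.

Otherwise, suppose one shape is positive. Its GEV factor fails to be analytic exactly on a hyperplane, so the other shape is positive and has the same hyperplane. There both GEV factors equal one and all their derivatives vanish. Their analytic ratio is then identically one, and $u=\tilde u$.

Finally let $\tau=\tilde\tau=0$, and take any $e$ with $\beta^\top e>0$. The identity
\[
F_0(\beta_0+t\beta^\top e)\big(1+e^{-\tilde\theta_0-t\tilde\theta^\top e}\big)=F_0(\tilde\beta_0+t\tilde\beta^\top e)\big(1+e^{-\theta_0-t\theta^\top e}\big)
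\]
extends to complex $t$. The zeros of $F_0$ have real parts $\log(2\pi j)$, $j\ge1$. The left side therefore has zeros with $\mathrm{Re}\,t\to+\infty$. The right side has such zeros only if $\tilde\beta^\top e>0$. As $e$ was arbitrary, $u=\tilde u$.
\epf

\pf{Theorem \ref{th4}}
It suffices to treat a sequence of parameters in $\Psi_k$ whose reduced parameters converge.

\emph{Estimation errors.} For fixed $j$, each coordinate of the random vectors defining $g_0$, $g_V$ and $g_j(w)$ has bounded variance, uniformly in $w$. By Chebyshev's inequality within groups and Hoeffding's inequality across groups, all $p$ medians have error $O(\sqrt{\log p/N})$ with probability at least $1-p^{-3}$. By (\ref{g}) the target has at most $2s$ nonzero entries. Thresholding can discard one of them only if it is at most twice the largest coordinate error. Each thresholded estimate thus has Euclidean error
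\begin{equation}\label{err}
O_P\big(\sqrt{s\log p/N}\big)=o_P(1).
\end{equation}
We apply this only to finitely many vectors, each defined independently of the part of the sample used to estimate it.

\emph{The limits of $\mu_{10}$ and $\mu_{11}$ are not both zero.} The function $\bar\Lambda$ is log-concave, as a convolution of log-concave functions \citep{prekopa73}. So $\kappa=\bar\Lambda'/\bar\Lambda$ is nonincreasing. It is analytic and nonconstant, hence strictly decreasing. If $\mu_{10}=0$, then $\theta_\parallel<0$, because a nondecreasing nonconstant function has positive covariance with $T$. In that case
\[
\mu_{11}=\E\big[T\{\kappa(\theta_0+\theta_\parallel T)-\kappa(\theta_0)\}F_\tau(\beta_0+bT)\bar\Lambda(\theta_0+\theta_\parallel T)\big]>0.
\]

\emph{Steps 1 and 2.} We show that, for some $\xi_0>0$, the list contains a vector with $|u^\top w|\ge\xi_0$ with probability tending to one. There are four cases.

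(a) If $\lim\mu_{10}\ne0$, the estimate of $g_0$ has this property by (\ref{g}) and (\ref{err}).

(b) If $\mu_{10}\to0$ and $\lim\theta_V\ne0$, the estimate of $g_V$ has it. Cases (a) and (b) cover $\Psi_1$.

(c) If $\mu_{10}\to0$ and $\lim\sigma>0$, then $w_0=\theta_\perp/\sigma+o_P(1)$. The vector $g_1(w_0)$ is bounded and $u^\top g_1(w_0)=\sigma\mu_{11}+o_P(1)$. So the vector added in Step 2 has the property.

(d) Otherwise $\mu_{10}$, $\theta_V$ and $\sigma$ all tend to zero, and $k\in\{2,4\}$. The limiting reduced parameter is of the form (\ref{hard}). By Theorem \ref{th2}, $\lim\mu_{m0}\ne0$ for some $2\le m\le k$. Passing to a subsequence, we may assume that $n_k=s^k$ throughout or that $n_k=p^{k/2}$ throughout.

Suppose $n_k=s^k$. The coordinates with $|u_i|<1/(2\sqrt s)$ contribute at most $1/4$ to $\|u\|^2$. So do those with $|\theta_{\perp,i}|>2\sigma|u_i|$. Choose $i$ in neither group. By (\ref{g}),
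\[
g_{m-1}(e_i)=u_i^{m-1}\{\mu_{m0}u+o(1)\}.
\]
The error (\ref{err}) is $o_P(s^{-(k-1)/2})=o_P(|u_i|^{m-1})$. The normalized estimate is therefore $\pm u+o_P(1)$.

Suppose $n_k=p^{k/2}$. With $\Delta$ the Laplacian, the means of $YM_2(\X)$, $YM_3(\X)$ and $YM_4(\X)$ are $\nabla^2\Gamma(0)$, $\Delta\nabla\Gamma(0)$ and $\Delta\nabla^2\Gamma(0)$. Since $\sigma\to0$, they equal
\[
\mu_{20}uu^\top+o(1),\qquad\mu_{30}u+o(1),\qquad\mu_{40}uu^\top+o(1).
\]
For $m=3$ the sample mean has mean squared error $O(p^2/N)=o(1)$. For $m=2,4$ we use Theorem 1 of \citet{tropp16}: independent centered symmetric $p\times p$ matrices $S_i$, $p\ge2$, satisfy
\[
\E\Big\|\sum_iS_i\Big\|^2\le C\log p\,\Big\|\sum_i\E S_i^2\Big\|+C\log^2p\ \E\max_i\|S_i\|^2.
\]
By rotation invariance, $\|\E M_m(\X)^2\|=p^{-1}\E\,\mathrm{tr}\,M_m(\X)^2=O(p^{m/2})$. Also $\|M_m(x)\|\le C(p+\|x\|^2)^{m/2}$, so chi-square tail bounds give $\E\max_{i\le N}\|M_m(\X_i)\|^2\le C(p+\log N)^m$. The mean squared error of the sample mean is thus at most
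\[
C\,\frac{p^{m/2}\log p}{N}+C\,\frac{(p+\log N)^m\log^2p}{N^2}=o(1).
\]
In each case the listed vector is $\pm u+o_P(1)$.

\emph{Steps 3 and 4.} By Lemma \ref{span} and (\ref{err}), Step 3 produces a candidate within $o_P(1)$ of the true parameter. As $F_\tau(\eta)$ is jointly continuous, its regression function is within $o_P(1)$ of $h$ in $L^2$. For any candidate $\tilde h$,
\[
\E(Y-\tilde h)^2-\E(Y-h)^2=\|\tilde h-h\|_{L^2}^2.
\]
There are $p^{O(1)}$ candidates and the losses lie in $[0,1]$. By Hoeffding's inequality, all empirical risks in Step 4 are within $O_P(\sqrt{\log p/N})$ of their means. Hence $\|\widehat h-h\|_{L^2}\to0$ in probability.

After a rotation, the true and the selected slopes lie in $\R^4$, and both parameters lie in a fixed compact set. The $L^2$ distance is continuous on pairs from that set. By Lemma \ref{dir}, it has a positive minimum over pairs whose directions differ by at least any given amount. So $\|\widehat u-u\|\to0$ in probability.

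\emph{Exhaustive search.} The net has $\exp\{O(s\log p)\}$ points. The last two paragraphs apply to it, with the error $O_P(\sqrt{s\log p/n})$ for the empirical risks.
\epf

\begin{remark}\normalfont
No estimator improves the order $n_1=s$. Let $u$ be uniform on the $2^s$ vectors with entries $\pm s^{-1/2}$ on a fixed support, with $\theta=0$ and the scalar parameters fixed. The covariates are independent of $u$, so the sample carries at most $n$ bits about it. Consistency means recovering all but a vanishing fraction of the signs, which by Fano's inequality takes $\{1-o(1)\}s$ bits.
\end{remark}

\section{Discussion and perspectives}\label{sec:disc}

We have determined, up to logarithmic factors and for the two classes of procedures in Section \ref{sec:lower}, how far estimation in the zero-inflated GEV model extends to many Gaussian covariates. A positive shape gives the link a polynomial lower tail and destroys its log-concavity. A logistic cure fraction can then cancel the first three Hermite coefficients, and the worst-case sample size is squared. When $n<p$, the barrier lies at about $n^{1/4}$ active covariates for positive shapes and $n^{1/2}$ for the other shapes. An excluded covariate of fixed strength raises this number to about $n$. Condition C3 therefore has a computational role, in addition to its use for identifiability.

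Some limits of these results should be kept in mind. The lower bounds do not cover all polynomial-time procedures, and we do not claim that our estimator belongs to either restricted class. The bounds describe the worst case: the proof of Theorem \ref{th4} shows that $s\log^2p$ observations suffice outside its case (d). The estimator serves to establish the exponents, and we have not studied its finite-sample behavior.

Three questions remain. The first is to obtain the bound $\min(s^4,p^2)$ by reduction from a standard average-case problem. The second is to treat correlated covariates with unknown covariance. The third is to find the exact largest exponent for Cauchy and Student links, for which Theorem \ref{th1} gives at least four.

\noindent\textbf{Note on sources.} The statistics $M_3$ and $M_4$ of Section \ref{sec:proc} are the partial traces of \citet{hsss16} and \citet{dplb24}. The principle behind Theorem \ref{th1}(i), that a log-concave restriction of a Gaussian law shows in its first two moments, was used for convex sets by \citet{vempala10}.

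\end{document}
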